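# Coresets with Polylogarithmic Worst-Case Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** To keep a small summary of training data that change over time, we study the recourse of coresets, which is the number of weights modified after an insertion or a deletion. For a fixed dataset, importance sampling gives small coresets for many classes of losses. When deletions may depend on the current coreset, however, the known general method can replace the whole coreset after a single update. In this paper, we prove that $\mathrm{polylog}(n)/\epsilon^2$ changes suffice after *every* update, where $n$ bounds the number of points and $\epsilon$ is the accuracy. Our algorithms are deterministic, so they tolerate any adaptive adversary, but they are not computationally efficient. The main tool is a sequence of potentials that charge increasing prices for possible future attacks, and that can be controlled by one repair step per round. We first consider any class with total sensitivity $s$ and dimension $D$, and obtain size $O(sD\epsilon^{-2}\log^3 n)$ with worst-case recourse $O(\epsilon^{-2}\log^4 n)$. Second, for $\ell_p$ regression in $\mathbb R^d$ with $1\le p\le2$, we obtain size $O(d\epsilon^{-2}\log^4 n)$ with worst-case recourse $O(\epsilon^{-2}\log^5 n)$. Both sizes match static importance sampling up to logarithmic factors.

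## 1 Introduction

A coreset replaces a dataset by a few weighted points on which every model has almost the same loss. Let $\mathcal F$ be a class of nonnegative losses on a domain $\mathcal Z$, let $S$ be a finite multiset in $\mathcal Z$, and write $f(S)=\sum_{a\in S}f(a)$. A weight function $w:S\to[0,\infty)$ is an $\epsilon$-coreset of $S$ if

$$\Big|\sum_{a\in S}w(a)f(a)-f(S)\Big|\le\epsilon f(S)\qquad\text{for all }f\in\mathcal F .$$

Its size is $\|w\|_0$. Minimizing the weighted loss gives a $(1+O(\epsilon))$-approximate empirical risk minimizer. Importance sampling yields small coresets for clustering, regression and many other problems (Langberg and Schulman, 2010; Feldman and Langberg, 2011; Cohen and Peng, 2015).

Training data are rarely fixed. New points arrive, and users ask for old points to be removed, possibly after seeing what has been published (Gupta et al., 2021). We therefore consider datasets $S_0,S_1,\dots$ with at most $n$ points each, where $S_t$ is obtained from $S_{t-1}$ by one insertion or deletion. In round $t$, the learner must output an $\epsilon$-coreset $w_t$ of $S_t$. In particular, a deleted point must leave the coreset at once. Anything computed from the coreset has to process its changes, so we want to bound the *recourse*

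$$\|w_t-w_{t-1}\|_0 .$$

Henzinger and Kale (2020) turn any static construction into a fully dynamic one that tolerates adaptive updates. It recomputes the coreset in each round, so its recourse can be as large as the size. For the special case of graph sparsifiers, Bernstein et al. (2022) identify tight trade-offs with polylogarithmic recourse against an adaptive adversary as an open challenge, and discuss recourse even with unlimited update time. Accuracy $1\pm\epsilon$ has very recently been reached for graphs in the amortized sense (Adaptive Sparsifier Revisited, 2026). An amortized bound still allows one request to trigger a complete rebuild. This leads to the following question: *can a small coreset be maintained with few changes after every single update?*

Two examples show the difficulty. Let the losses be the indicators of $s$ disjoint groups. A coreset of size $N$ has at most $N/s$ points in some group, and the adversary can delete them. Hence periodic rebuilding costs about $s$ changes per round, however large $N$ is. Now add one point whose loss is huge under every function. This point alone is a coreset, but once it is deleted, every coreset needs $s$ points. Thus being accurate now is not enough, and the learner must prepare for deletions that have not happened.

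We answer the question affirmatively. For every class covered by the sensitivity framework, we maintain a coreset of nearly the usual size with worst-case recourse $O(\epsilon^{-2}\log^4n)$. For $\ell_p$ regression with $1\le p\le 2$, we reduce the size to nearly linear in the dimension, with worst-case recourse $O(\epsilon^{-2}\log^5n)$. These recourse bounds do not depend on the dimension, the total sensitivity, the number of rounds, or the scale of the data.

To prepare for the future, we measure the largest profit of an attack, namely the damage it exposes minus a price times its length. Moving slightly toward the solution that neutralizes the most profitable attack reduces this profit geometrically. The move may be expensive, because a barely profitable attack can be very long. We resolve this by tracking $O(\log n)$ prices together: the profit at one price bounds the length of the best attack at the next price.

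Our results concern recourse only. An algorithm here is a deterministic map from the history of updates to weights, and ours search over exponentially large families.

## 2 Related Work

We review coresets for changing data, and then algorithms with low recourse.

### 2.1 Static and Dynamic Coresets

The sensitivity framework of Langberg and Schulman (2010) and Feldman and Langberg (2011), as refined by Braverman et al. (2016), gives coresets of size $\tilde O(sD/\epsilon^2)$, where $\tilde O$ hides logarithmic factors. For $\ell_p$ regression with $1\le p\le2$, sampling by Lewis weights gives size $\tilde O(d/\epsilon^2)$ (Bourgain et al., 1989; Cohen and Peng, 2015).

With insertions only, merge-and-reduce (Har-Peled and Mazumdar, 2004) and online importance sampling tolerate adaptive inputs (Braverman et al., 2021; Goranci et al., 2026). Deletions are harder, because the adversary can remove exactly the sampled points. Henzinger and Kale (2020) handle them with a tree of static coresets, with worst-case update time polynomial in the coreset size and $\log n$.

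### 2.2 Algorithms with Low Recourse

Lattanzi and Vassilvitskii (2017) study the recourse of clustering solutions, and Łącki et al. (2024) obtain constant worst-case recourse for $k$-center. These works maintain one good model, whereas a coreset must preserve the loss of all models. Bhattacharya et al. (2023) give competitive total recourse for fractional packing and covering problems, and Wajc (2020) rounds fractional matchings against an adaptive adversary.

The closest results concern spectral sparsifiers of graphs, which are least-squares coresets for edge vectors. Abraham et al. (2016) maintain them against an oblivious adversary. Against an adaptive one, Bernstein et al. (2022) achieve a polylogarithmic approximation with polylogarithmic amortized update time, and Meierhans et al. (2026) make the time bound worst-case. Adaptive Sparsifier Revisited (2026) improves the approximation to $1\pm\epsilon$, with amortized update time.

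**Table 1:** Guarantees under adaptive insertions and deletions. Graphs have $d$ vertices, and $\tilde O_\epsilon$ also hides powers of $1/\epsilon$. The bounds for Henzinger and Kale (2020) use the static constructions above.

| Losses | Reference | Accuracy | Size | Recourse | Efficient |
|---|---|---|---|---|---|
| general | Henzinger and Kale (2020) | $1\pm\epsilon$ | $\tilde O(sD/\epsilon^2)$ | $\tilde O(sD/\epsilon^2)$, worst-case | if the static method is |
| general | Theorem 1 | $1\pm\epsilon$ | $\tilde O(sD/\epsilon^2)$ | $\tilde O(1/\epsilon^2)$, worst-case | no |
| $\ell_p$ | Henzinger and Kale (2020) | $1\pm\epsilon$ | $\tilde O(d/\epsilon^2)$ | $\tilde O(d/\epsilon^2)$, worst-case | yes |
| graphs | Meierhans et al. (2026) | polylog | $\tilde O(d)$ | $\tilde O(1)$, worst-case | yes |
| graphs | Adaptive Sparsifier Revisited (2026) | $1\pm\epsilon$ | $\tilde O_\epsilon(d)$ | $\tilde O_\epsilon(1)$, amortized | yes |
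| $\ell_p$, graphs | Theorem 2 | $1\pm\epsilon$ | $\tilde O(d/\epsilon^2)$ | $\tilde O(1/\epsilon^2)$, worst-case | no |

### 2.3 Discussions

To our knowledge, polylogarithmic worst-case recourse at accuracy $1\pm\epsilon$ was not known in any setting of Table 1, even with unlimited computation.

Several of our ingredients are established techniques. Balancing the contraction of one Frank-Wolfe step against the change of the objective in one round is used for dynamic regret by Kalhan et al. (2021) and Wan et al. (2023). Keeping one invariant per scale is familiar from cup games (Dietz and Sleator, 1987). Resampling the variables of a violated constraint is due to Moser and Tardos (2010), and our exponential potentials are pessimistic estimators (Raghavan, 1988). Insertions are handled by a variant of global rebuilding (Overmars, 1983), and the nets for $\ell_p$ regression follow Bourgain et al. (1989). The new part is the design of potentials whose attacks can be composed, so that one cheap step repairs many scales at once.

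## 3 Main Results

We first give a general rule for choosing one repair per round. We then use it twice, to move sampling probabilities slowly and to round them. Finally, we assemble the coresets.

Throughout, $n\ge2$, $\epsilon\in(0,1)$, and $O(\cdot)$ hides absolute constants. Copies of a point are treated as distinct. We write $x(R)=\sum_{i\in R}x_i$. The square $x^2$, the positive part $x_+$ and the maximum $x\vee y$ of vectors are taken coordinatewise.

### 3.1 One Repair per Round

Consider a state that is modified alternately by an adversary and a player. Let $\Psi_0,\dots,\Psi_J$ be functions of the state, and let $\kappa\ge1$. We need three properties.

- **(P1)** All $\Psi_j$ vanish in the initial state, and $\Psi_0\le2^J$ in every state.
- **(P2)** A move of the adversary raises each $\Psi_j$ by at most $\kappa$.
- **(P3)** If $1\le j\le J$, $\Psi_j\ge19\kappa$ and $\Psi_{j-1}\le3\Psi_j$, the player has a move of cost at most $R$, called a *repair at level $j$*. It lowers each of $\Psi_1,\dots,\Psi_j$ by at least $\kappa$, and raises each of $\Psi_{j+1},\dots,\Psi_J$ by at most $\kappa$.

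> **Algorithm 1: One repair per round**
> 1. Set $B_j=20\kappa\,2^{J-j}$ for $j=0,\dots,J$.
> 2. After each move of the adversary, find the largest $j\ge1$ with $\Psi_j>B_j-\kappa$.
> 3. If there is one, perform a repair at level $j$.

**Lemma 1.** *Under (P1)–(P3), Algorithm 1 is well defined, pays at most $R$ in each round, and ends each round with $\Psi_J\le20\kappa$.*

### 3.2 Slowly Moving Probabilities and Their Rounding

As the second example in Section 1 shows, the required sampling probabilities can jump after one deletion. The next lemma replaces them by upper bounds that move slowly.

**Lemma 2.** *Let $|P|\le n$. For each $F\subseteq P$, let $q_F\in[0,1]^P$ be a known vector with $\|q_F\|_1\le N+|F|$, and suppose that $q_F\le q_{F'}$ whenever $F\subseteq F'$. Let $\emptyset=F_0\subset F_1\subset\cdots$ grow by one element per round. A deterministic online algorithm outputs $\pi_t\in[0,1]^P$ such that*

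$$\pi_t\ge q_{F_t},\qquad\|\pi_0\|_1\le2N,\qquad\|\pi_t-\pi_{t-1}\|_1=O(\log^2n).$$

We next turn a slowly moving fractional vector into a slowly moving binary one. The possible histories form a graph, and the required accuracy is described by linear tests.

**Lemma 3.** *Let $L\ge2$ be an integer, $m\le2^L$, $Q\ge L^2$ and $\eta=1/(50L)$. Consider a known finite graph of maximum degree at most $2^L$. Each node $v$ has a vector $x^v\in[0,1]^m$ and a finite family of tests $\mathcal H_v\subset[-\eta,\eta]^m$, with lengths $c_v(h)$ satisfying $\sum_{h\in\mathcal H_v}e^{-c_v(h)}\le1$. Suppose that $\|x^u-x^v\|_1\le L^2$ for adjacent $u,v$.*

*Along any walk $v_0,v_1,\dots$, a deterministic online algorithm outputs $\xi_t\in\{0,1\}^m$ with $\|\xi_t-\xi_{t-1}\|_1=O(L^2Q)$. For $v=v_t$ and $x=x^v$, the vector $\xi_t$ agrees with $x$ wherever $x_i\in\{0,1\}$, and every $h\in\mathcal H_v$ satisfies*

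$$\langle h,\xi_t-x\rangle\le3\langle h^2,x\rangle+3L\left(c_v(h)+\frac{x(\operatorname{supp}h)}{Q}+50L\right).\tag{1}$$

**Remark.** For a fresh independent sample, a Chernoff bound and a union bound give $\langle h,\xi-x\rangle\le\langle h^2,x\rangle+c_v(h)+O(1)$ with constant probability. Lemma 3 keeps a comparable guarantee forever, against any adversary, with few changes in every round.

### 3.3 Coresets with Small Worst-Case Recourse

An *importance score with total $s\ge1$* assigns a number $\sigma_S(a)\ge0$ to each point $a$ of each dataset $S$ with $|S|\le n$, such that

$$\sum_{a\in S}\sigma_S(a)\le s,\qquad\sigma_S(a)\ge\sigma_{S'}(a)\quad\text{for }a\in S\subseteq S'.$$

From now on, $L=\lceil C_0\log n\rceil$ for a sufficiently large absolute constant $C_0$, $\eta=1/(50L)$, and $\Lambda=\lceil\log_2n\rceil$.

The usual weight $1/\pi_t(a)$ changes whenever $\pi_t(a)$ does. To avoid this, we represent $a$ by *items* $(a,\ell)$ of fixed weight $2^\ell$, for $\ell=0,\dots,\Lambda$. Let $e_\ell$ denote the standard basis vectors. Define $\chi:[2^{-\Lambda},1]\to[0,1]^{\Lambda+1}$ by $\chi(2^{-\ell})=2^{-\ell}e_\ell$ and linear interpolation. Then $\chi$ is $3$-Lipschitz in the $\ell_1$ norm, and

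$$\sum_\ell2^\ell\chi_\ell(r)=1,\qquad\|\chi(r)\|_1=r,\qquad\chi_\ell(r)>0\ \Rightarrow\ 2^\ell<2/r.\tag{2}$$

> **Algorithm 2: Coreset under deletions**
>
> **Input:** a dataset $P$, a score $\sigma$, parameters $M\ge L^3$ and $Q\ge L^2$, and tests for each deletion sequence.
>
> Set $q_F(a)=1$ for $a\in F$, and $q_F(a)=\min\{1,M\sigma_{P\setminus F}(a)+1/n\}$ otherwise. In round $t$, with deleted set $F_t$:
> 1. Obtain $\pi_t$ from Lemma 2.
> 2. Set $x_{a,\ell}=\chi_\ell(\min\{1,2\pi_t(a)\})$ for $a\notin F_t$, and $x_{a,\ell}=0$ for $a\in F_t$.
> 3. Round $x$ to $\xi$ by Lemma 3, applied to the tree of all deletion sequences.
> 4. Output $w_t(a)=\sum_\ell2^\ell\xi_{a,\ell}$.

Steps 1 and 2 are deterministic, so the vector $x$ at every node of the tree is known in advance.

**Lemma 4.** *Suppose that the given tests satisfy $\sum_he^{-c_v(h)}\le1/2$ at each node, and add the test $\eta\mathbf 1$ with length $1$. Then Algorithm 2 outputs weights supported on $S=P\setminus F_t$, with size $O(Ms+tL^2)$ and recourse $O(L^2Q)$, and all tests satisfy (1). Moreover, let $z=\xi-x$ and $I=\{i:0<x_i<1\}$. Every $(a,\ell)\in I$ satisfies $2^\ell\sigma_S(a)\le1/M$, and every $f\ge0$ satisfies*

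$$\sum_{a\in S}w_t(a)f(a)-f(S)=\sum_{(a,\ell)\in I}z_{a,\ell}\,2^\ell f(a),\qquad\sum_{(a,\ell)\in I}x_{a,\ell}\,2^\ell f(a)\le f(S).\tag{3}$$

Insertions are handled by restarting from time to time and shifting the weight gradually to the new coreset.

**Lemma 5.** *Let $N\ge L^2/\epsilon$. Suppose that, for every initial dataset of at most $n$ points, an $\epsilon$-coreset can be maintained under deletions with worst-case recourse $r$ and size $O(N+tL^2)$ after $t$ deletions. Then a $5\epsilon$-coreset of size $O(N)$ can be maintained under insertions and deletions with worst-case recourse $O(r+L^2/\epsilon)$.*

It remains to choose the score and the tests.

#### 3.3.1 Classes with Bounded Total Sensitivity

The sensitivity of $a\in S$ is the supremum of $f(a)/f(S)$ over $f\in\mathcal F$ with $f(S)>0$, and is zero if there is no such $f$. We use the two standard assumptions of the sensitivity framework.

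**Assumption 1.** In every dataset of at most $n$ points, the sensitivities sum to at most $s$, where $s\ge1$.

**Assumption 2.** The sets $\{(a,r)\in\mathcal Z\times(0,\infty):rf(a)>\tau\}$, for $f\in\mathcal F$ and $\tau\ge0$, form a family of VC dimension at most $D$, where $D\ge1$.

**Theorem 1.** *Under Assumptions 1 and 2, there is a deterministic algorithm that, for every sequence of insertions and deletions with $|S_t|\le n$, outputs an $\epsilon$-coreset $w_t$ of $S_t$ in every round, with*

$$\|w_t\|_0=O\!\left(\frac{sD\log^3n}{\epsilon^2}\right),\qquad\|w_t-w_{t-1}\|_0=O\!\left(\frac{\log^4n}{\epsilon^2}\right).$$

**Remark.** For $k$-median and $k$-means in $\mathbb R^d$, we have $s=O(k)$ (Langberg and Schulman, 2010). After lifting, the sets in Assumption 2 are intersections of $k$ halfspaces in $\mathbb R^{d+2}$, so $D=O(dk\log(2k))$ (Blumer et al., 1989). Theorem 1 thus gives size $\tilde O(k^2d/\epsilon^2)$, with recourse independent of $k$ and $d$.

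#### 3.3.2 Regression

Now let $\mathcal Z=\mathbb R^d$ and $f_\beta(a)=|\langle a,\beta\rangle|^p$ for $\beta\in\mathbb R^d$. Labels are included as one coordinate of $a$. Here the product $sD$ is quadratic in $d$, and a finer family of tests removes the extra factor.

**Theorem 2.** *Let $1\le p\le2$ and $\mathcal F=\{f_\beta:\beta\in\mathbb R^d\}$. There is a deterministic algorithm that, for every sequence of insertions and deletions with $|S_t|\le n$, outputs an $\epsilon$-coreset $w_t$ of $S_t$ in every round, with*

$$\|w_t\|_0=O\!\left(\frac{d\log^4n}{\epsilon^2}\right),\qquad\|w_t-w_{t-1}\|_0=O\!\left(\frac{\log^5n}{\epsilon^2}\right).$$

**Remark.** For $p=2$ and large $d$, size $\Omega(d/\epsilon^2)$ is necessary even without updates (Batson et al., 2012). Applied to the edge vectors of a simple graph with $d$ vertices and arbitrary positive weights, Theorem 2 maintains a $(1\pm\epsilon)$ spectral sparsifier with $O(d\epsilon^{-2}\log^4d)$ edges and $O(\epsilon^{-2}\log^5d)$ changes after every update. For cut and spectral sparsifiers, this settles the worst-case form of the recourse question of Bernstein et al. (2022), up to logarithmic factors in the size.

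## 4 Theoretical Analysis

This section proves Lemmas 1, 2 and 3 and Theorem 1. The remaining proofs are in the appendix.

### 4.1 Proof of Lemma 1

We show by induction that every round ends with $\Psi_k\le B_k$ for all $k$. By (P1), this holds initially, and it always holds for $k=0$. After a move of the adversary, (P2) gives $\Psi_k\le B_k+\kappa$.

If the algorithm finds no index, the invariant already holds. Otherwise, the chosen $j$ satisfies $\Psi_j>B_j-\kappa\ge19\kappa$ and

$$\Psi_{j-1}\le2B_j+\kappa\le3(B_j-\kappa)\le3\Psi_j .$$

So the repair in (P3) is available. It restores $\Psi_k\le B_k$ for $1\le k\le j$. For $k>j$, maximality of $j$ gives $\Psi_k\le B_k-\kappa$ before the repair, and hence $\Psi_k\le B_k$ after it. Finally, $B_J=20\kappa$. ∎

### 4.2 Proof of Lemma 2

The state consists of the deleted set $F$ and a vector $y\in[0,1]^P$. The cost of a move is the $\ell_1$ distance travelled by $y$. Let $J=\lceil\log_2n\rceil$, $\kappa=J+2$, and

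$$\Psi_j(y)=\max_{G\subseteq P}\Big\{\|(q_{F\cup G}-y)_+\|_1-(j+2)|G|\Big\}.$$

These functions are nonnegative, convex and nonincreasing in $y$, and nonincreasing in $j$. Also $\Psi_0\le n\le2^J$. If the adversary adds $a$ to $F$, replacing $G$ by $G\cup\{a\}$ shows that $\Psi_j$ rises by at most $j+2$. This proves (P2).

Let $H$ attain the maximum in $\Psi_j(y)$, and set $v=y\vee q_{F\cup H}$. Then

$$\|v-y\|_1=\Psi_j(y)+(j+2)|H|.\tag{4}$$

For every $G$ and $k$, monotonicity of $q$ gives

$$\begin{aligned}\|v-y\|_1+\|(q_{F\cup G}-v)_+\|_1&=\|((q_{F\cup H}\vee q_{F\cup G})-y)_+\|_1\\&\le\|(q_{F\cup H\cup G}-y)_+\|_1\le\Psi_k(y)+(k+2)(|H|+|G|).\end{aligned}$$

Subtracting (4) and maximizing over $G$, we obtain

$$\Psi_k(v)\le\Psi_k(y)-\Psi_j(y)\qquad\text{for all }k\le j.\tag{5}$$

To initialize, apply this with $F=\emptyset$, $y=0$ and $j=0$, and take $y_0=v=q_H$. By (5), all potentials vanish at $y_0$, which completes (P1). By (4), $2|H|\le\|q_H\|_1\le N+|H|$. Hence $|H|\le N$ and $\|y_0\|_1\le2N$.

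For (P3), move from $y$ to $(1-\rho)y+\rho v$ with $\rho=\kappa/\Psi_j(y)\le1$. By convexity and (5), each $\Psi_k$ with $k\le j$ falls by at least $\kappa$. No potential rises, since $v\ge y$. Using $H$ in the definition of $\Psi_{j-1}$ gives

$$|H|\le\Psi_{j-1}(y)-\Psi_j(y)\le2\Psi_j(y).$$

By (4), the cost of the move is therefore at most $\kappa(1+2\kappa)$.

Run Algorithm 1 and output $\pi_t=y_t\vee q_{F_t}$, so that $\pi_0=y_0$. Taking $G=\emptyset$ and using Lemma 1, we have $\|\pi_t-y_t\|_1\le\Psi_J\le20\kappa$. Thus $\|\pi_t-\pi_{t-1}\|_1\le\kappa(1+2\kappa)+40\kappa=O(\log^2n)$. ∎

### 4.3 Proof of Lemma 3

The previous proof relied on the fact that the union of two attacks is again an attack. We first build a family of tests with an analogous closure property.

**Formulas.** At a node $v$, let $\mu^v_i=x^v_i(1-x^v_i)$ and $b^v_i=1-2x^v_i$. A *formula at $v$* is a finite expression built by the rules below. Each formula $\omega$ has a length $|\omega|$ and a value in $\mathbb R^m$, whose coordinates we denote by $\omega_i$. Different expressions count as different formulas, even if their values agree.

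1. Each $h\in\mathcal H_v$ is a formula of length $c_v(h)+x^v(\operatorname{supp}h)/Q+2$. Its value is $h_i$ where $0<x^v_i<1$, and zero elsewhere.
2. The symbol $\mathrm{int}$ is a formula of length $2$. Its value is $\eta b^v_i$ where $x^v_i\in\{0,1\}$, and zero elsewhere.
3. If $\omega$ is a formula at a neighbor $u$, then $(u,\omega)$ is a formula at $v$ with the same value and length $|\omega|+2L$.
4. If $\omega$ is a formula at $v$, so is $\mathrm{ind}(\omega)$, with length $|\omega|+2$. Its value is $\eta b_i^v$ where $\omega_i\ne0$, and zero elsewhere.
5. If $g,\omega$ are formulas at $v$, so is $g\star\omega$, with length $|g|+|\omega|+2$ and value
$$(g\star\omega)_i=\begin{cases}(1-\eta)g_i+b^v_i\omega_i^2,&g_i\ne0,\\ \omega_i,&g_i=0.\end{cases}$$

Rule 3 looks ahead. Rule 5 lets $g$ overwrite $\omega$, and its quadratic term will pay for the noise of resampling. Since $(1-\eta)\eta+\eta^2=\eta$, all values lie in $[-\eta,\eta]^m$. Moreover,

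$$\sum_{\omega\text{ at }v}e^{-|\omega|}\le1,\qquad\mu^v(\operatorname{supp}\omega)\le Q|\omega|.\tag{6}$$

Both claims follow by induction on depth, simultaneously for all nodes. For the first, the five rules contribute at most $4e^{-2}+2^Le^{-2L}\le1$. For the second, rules 1 and 2 are immediate, and rules 4 and 5 do not enlarge the union of supports. Rule 3 uses $\|\mu^u-\mu^v\|_1\le\|x^u-x^v\|_1\le Q$.

**Potentials.** The state consists of the current node $v$ and a vector $\zeta\in\{0,1\}^m$. The cost of a move is the number of flipped bits. We drop the superscript $v$ and, in this proof, write $z=\zeta-x$. Checking the two values of $\zeta_i$ gives

$$|z_i|=b_iz_i+2\mu_i.\tag{7}$$

Define the concave functions $\phi_i(r)=rz_i-3r^2\mu_i$, and let $\phi(\omega)=\sum_i\phi_i(\omega_i)$. Set $J=L$, $\kappa=6L^2$, and

$$Z_k=\sum_{\omega\text{ at }v}\exp\big(\phi(\omega)-(2k+1)|\omega|\big),\qquad\Psi_k=\max\{0,\ln Z_k\}.$$

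The potentials are nonincreasing in $k$.

**Properties (P1) and (P2).** Since $\phi(\omega)\le m$, (6) gives $\Psi_0\le2^L$. We will use $e^r\le1+r+r^2$ for $|r|\le1$. If the $\zeta_i$ are independent Bernoulli variables with means $x_i$, this gives $\mathbb Ee^{\phi(\omega)}\le1$, and hence $\mathbb EZ_0\le1$. We start from an outcome with $Z_0\le1$, which proves (P1).

If the adversary moves from $v$ to $u$, then $\phi$ changes on any fixed value by at most $(\eta+3\eta^2)L^2\le L^2$. The map $\omega\mapsto(u,\omega)$ injects the formulas at $u$ into those at $v$. Thus $\ln Z_k$ rises by at most $L^2+2L(2L+1)\le\kappa$, which proves (P2).

**The repair.** Suppose that $\psi:=\Psi_j\ge19\kappa$ and $\Psi_{j-1}\le3\psi$. Let $g$ maximize $\phi(g)-2j|g|$ over the formulas at $v$, and let $\Gamma$ be the maximum. It is attained because $\phi$ is bounded and, by (6), only finitely many formulas have length below any given number.

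By (6), $Z_j\le e^\Gamma$. The term of $g$ in $Z_{j-1}$ gives $\Gamma+|g|\le3\psi$. Therefore

$$\Gamma\ge\psi,\qquad|g|\le2\psi,\qquad\phi(g)=\Gamma+2j|g|\le6L\psi,\qquad\eta\phi(g)+4L\le\psi/4.\tag{8}$$

Let $H=\operatorname{supp}g$ and $\rho=2\kappa/\psi<1$. Independently for each $i\in H$, with probability $\rho$, redraw $\zeta_i$ as a Bernoulli variable with mean $x_i$. Primes denote quantities after this experiment. We show that some outcome is a valid repair.

**Effect on the potentials.** For $i\in H$, we have $\mathbb E(\zeta_i'-\zeta_i)=-\rho z_i$ and $\Pr(\zeta_i'\ne\zeta_i)=\rho|z_i|$. Hence every formula $\omega$ satisfies

$$\ln\mathbb Ee^{\phi'(\omega)}\le\phi(\omega)+\rho\sum_{i\in H}\big(-\omega_iz_i+\omega_i^2|z_i|\big).$$

By (7), the summand equals $-\phi_i(\omega_i)+\omega_i^2(b_iz_i-\mu_i)$. On the other hand, concavity and $3\omega_i^2/\eta\le1$ give, for $i\in H$,

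$$\phi_i\big((g\star\omega)_i\big)\ge(1-\eta)\phi_i(g_i)+\eta\,\phi_i(b_i\omega_i^2/\eta)\ge(1-\eta)\phi_i(g_i)+\omega_i^2(b_iz_i-\mu_i).$$

Outside $H$, the value of $g$ is zero and $g\star\omega$ agrees with $\omega$. It follows that

$$\ln\mathbb Ee^{\phi'(\omega)}\le(1-\rho)\phi(\omega)+\rho\big(\phi(g\star\omega)-(1-\eta)\phi(g)\big).$$

Summing over $\omega$ with Hölder's inequality, we obtain

$$\ln\mathbb EZ_k'\le(1-\rho)\Psi_k+\rho Y_k,\qquad Y_k:=\ln\Big(\sum_\omega e^{\phi(g\star\omega)-(2k+1)|\omega|}\Big)-(1-\eta)\phi(g).\tag{9}$$

We bound $Y_k$ in two cases. If $k\ge j$, the optimality of $g$ gives $\phi(g\star\omega)\le\phi(g)+2j(|\omega|+2)$. Then (6) and (8) imply

$$Y_k\le\eta\phi(g)+4L\le\psi/4.$$

If $k<j$, the map $\omega\mapsto g\star\omega$ is injective, so the sum in (9) is at most $Z_ke^{(2k+1)(|g|+2)}$. Since $2k+1\le2j$,

$$Y_k\le\Psi_k-\Gamma+\eta\phi(g)+4L\le\Psi_k-3\psi/4.$$

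Substituting these bounds and $\rho\psi=2\kappa$ into (9) gives

$$\ln\mathbb EZ_k'\le\Psi_k-\tfrac32\kappa\quad(k\le j),\qquad\ln\mathbb EZ_k'\le\Psi_k+\tfrac12\kappa\quad(k>j).$$

By Markov's inequality, with probability at least $1-(L+1)e^{-\kappa/2}>1/2$, we have $\ln Z_k'\le\ln\mathbb EZ_k'+\kappa/2$ for all $k$. For $k\le j$, we also have $\Psi_k-\kappa\ge\psi-\kappa\ge0$. So on this event the potentials change as (P3) requires.

**Cost of the repair.** By (7), the optimality of $g$, and (8),

$$\eta\Big(\sum_{i\in H}|z_i|-3\mu(H)\Big)\le\phi(\mathrm{ind}(g))\le\phi(g)+4L\le7L\psi.$$

By (6) and (8), $\mu(H)\le2Q\psi$. Hence $\sum_{i\in H}|z_i|\le(6Q+350L^2)\psi\le356Q\psi$. The expected number of flipped bits is thus

$$\rho\sum_{i\in H}|z_i|\le712\kappa Q.$$

With probability at least $1/2$, at most $1424\kappa Q$ bits flip. Some outcome therefore satisfies both requirements, and the player takes the lexicographically first one. This proves (P3) with $R=O(L^2Q)$.

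**The output.** By Lemma 1, at the end of every round, every formula satisfies

$$\phi(\omega)\le3L|\omega|+120L^2.\tag{10}$$

Let $\xi_t$ equal $x$ on the integral coordinates of $x$, and $\zeta$ on the others. Applying (10) to rule 1 and using $\mu\le x$ gives (1). Finally, $\phi(\mathrm{int})=\eta\|\xi_t-\zeta\|_1$, so (10) gives $\|\xi_t-\zeta\|_1=O(L^3)$. Consecutive outputs therefore differ in $O(L^2Q+L^3)=O(L^2Q)$ coordinates. ∎

### 4.4 Proof of Theorem 1

It suffices to obtain an $O(\epsilon)$-coreset for sufficiently small $\epsilon$, and then rescale $\epsilon$. Sensitivities cannot decrease when other points are removed, so by Assumption 1 they form an importance score. We run Algorithm 2 with

$$M=DL^3/\epsilon^2,\qquad Q=L^2/\epsilon^2.$$

At each node, consider the sets $\{(a,\ell)\in I:2^\ell f(a)>\tau\}$. There are $m<2^L$ items, so Assumption 2 and the Sauer–Shelah lemma bound the number of these sets by $(m+1)^D\le e^{LD}$. For each such set $U$, use the tests $\pm\epsilon\eta\mathbf 1_U$ with length $LD+2$. The condition of Lemma 4 holds because $2e^{-2}\le1/2$. Dividing (1) by $\epsilon\eta$ gives

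$$|z(U)|\le O(\epsilon)\,x(U)+O(DL^3/\epsilon)=O(\epsilon)\big(x(U)+M\big).\tag{11}$$

Fix $f\in\mathcal F$. If $f(S)=0$, there is nothing to prove. Otherwise, for $i=(a,\ell)\in I$, let $u_i=2^\ell f(a)/f(S)$. Lemma 4 gives $u_i\le1/M$ and $\sum_{i\in I}x_iu_i\le1$. With $U_\tau=\{i\in I:u_i>\tau\}$, (3) and (11) bound the relative error by

$$\Big|\sum_{i\in I}z_iu_i\Big|\le\int_0^{1/M}|z(U_\tau)|\,d\tau\le O(\epsilon)\Big(\sum_{i\in I}x_iu_i+1\Big)=O(\epsilon).$$

Lemma 4 and Lemma 5 with $N=Ms$ now give size $O(sDL^3/\epsilon^2)$ and worst-case recourse $O(L^4/\epsilon^2)$. ∎

## 5 Conclusion and Future Work

We have shown that coresets of nearly the static sampling size can be maintained under arbitrary insertions and deletions, with $\mathrm{polylog}(n)/\epsilon^2$ changes after every update. This holds for all classes with bounded total sensitivity and dimension, and with nearly linear size for $\ell_p$ regression.

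The main limitation is computation. Our repair finds the most profitable attack by exhaustive search, and we do not know whether the same recourse is possible in polynomial time, even for least squares. We also do not know whether the logarithmic factors or the dependence on $\epsilon$ in the recourse are necessary.

Finally, although a deleted point leaves the coreset immediately, the remaining weights may still depend on it. Combining worst-case recourse with a statistical guarantee of unlearning is left open.

## References

- I. Abraham, D. Durfee, I. Koutis, S. Krinninger, and R. Peng. On fully dynamic graph sparsifiers. *FOCS*, 2016.
- Adaptive Sparsifier Revisited: $(1\pm\epsilon)$-Approximate, Fast, and Simple. arXiv:2612.15095, 2026.
- J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
- A. Bernstein, J. van den Brand, M. Probst Gutenberg, D. Nanongkai, T. Saranurak, A. Sidford, and H. Sun. Fully-dynamic graph sparsifiers against an adaptive adversary. *ICALP*, 2022. arXiv:2004.08432.
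- S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. *FOCS*, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 1989.
- J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 1989.
- V. Braverman, D. Feldman, and H. Lang. New frameworks for offline and streaming coreset constructions. arXiv preprint, 2016.
- V. Braverman, A. Hassidim, Y. Matias, M. Schain, S. Silwal, and S. Zhou. Adversarial robustness of streaming algorithms through importance sampling. *NeurIPS*, 2021.
- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
- D. Feldman and M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
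- G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein. An online sparsification algorithm from the book. arXiv:2607.23098, 2026.
- V. Gupta, C. Jung, S. Neel, A. Roth, S. Sharifi-Malvajerdi, and C. Waites. Adaptive machine unlearning. *NeurIPS*, 2021.
- S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
- M. Henzinger and S. Kale. Fully-dynamic coresets. *ESA*, 2020. arXiv:2004.14891.
- D. Kalhan, A. Bedi, A. Koppel, K. Rajawat, H. Hassani, A. Gupta, and A. Banerjee. Dynamic online learning via Frank-Wolfe algorithm. *IEEE Transactions on Signal Processing*, 2021.
- J. Łącki, B. Haeupler, C. Grunau, R. Jayaram, and V. Rozhoň. Fully dynamic consistent $k$-center clustering. *SODA*, 2024.
- M. Langberg and L. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.
- S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.
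- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- S. Meierhans, M. Probst Gutenberg, and T. Saranurak. Expander pruning with polylogarithmic worst-case recourse and update time. *SODA*, 2026.
- R. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010.
- M. Overmars. *The Design of Dynamic Data Structures*. Springer, 1983.
- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.
- D. Wajc. Rounding dynamic matchings against an adaptive adversary. *STOC*, 2020.
- Y. Wan, L. Zhang, and M. Song. Improved dynamic regret for online Frank-Wolfe. *COLT*, 2023.

## Appendix A. Proof of Lemma 4

The vectors $q_F$ are monotone in $F$ and satisfy $\|q_F\|_1\le Ms+1+|F|$. So Lemma 2 applies with $N=Ms+1$. In one round, $x$ moves in the $\ell_1$ norm by at most

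$$1+6\|\pi_t-\pi_{t-1}\|_1=O(\log^2n).$$

The tree has degree at most $n+1$, and there are $m\le n(\Lambda+1)$ items. For large $C_0$, the movement is at most $L^2$, and both the degree and $m$ are below $2^L$. Since $1/2+e^{-1}\le1$, Lemma 3 applies. It gives (1) and the recourse bound, because each flipped bit changes one weight. Deleted points have $x_{a,\ell}=0$ and hence weight zero.

By (2), $\|x\|_1\le2\|\pi_0\|_1+tL^2\le4(Ms+1)+tL^2$. Applying (1) to $\eta\mathbf 1$ gives $\|\xi\|_1=O(\|x\|_1+L^3)$. This proves the size bound, since $Ms\ge L^3$.

If $(a,\ell)\in I$, then $a\in S$ and $\pi_t(a)<1/2$, because $\chi(1)$ is integral. Hence $\pi_t(a)\ge q_{F_t}(a)\ge M\sigma_S(a)$, and (2) gives $2^\ell<1/\pi_t(a)$. Thus $2^\ell\sigma_S(a)\le1/M$. Finally, (3) follows because $\sum_\ell2^\ell x_{a,\ell}=1$ for $a\in S$, and $z$ vanishes outside $I$. ∎

## Appendix B. Proof of Lemma 5

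Divide time into phases. Each phase has $K=\lceil1/\epsilon\rceil$ stages of $T_1=\lceil\epsilon N/L^2\rceil$ rounds, and so lasts at most $4N/L^2$ rounds.

At the start of each phase, launch the deletion-only algorithm on the current dataset, and run it for two phases. A point inserted after the launch has weight $1$ in this instance until it is deleted. Each instance then maintains an $\epsilon$-coreset of the whole current dataset, with size $O(N)$ and recourse at most $r+1$.

In a given phase, let $w^{\rm old}$ and $w^{\rm new}$ be the weights of the two running instances. In the first phase, take them to be equal. We output

$$w(a)=(1-\alpha_a)\,w^{\rm old}(a)+\alpha_a\,w^{\rm new}(a).$$

All $\alpha_a$ are zero at the start of the phase, and stage $k$ raises them from $(k-1)/K$ to $k/K$ as follows. At the start of the stage, list the $O(N)$ points in the two supports. Every other point, including any inserted later, gets $\alpha_a=k/K$ immediately, which does not change the output. The listed points are switched evenly over the $T_1$ rounds, at $O(L^2/\epsilon)$ points per round.

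At the end of the phase, $w=w^{\rm new}$, so starting the next phase changes nothing. The recourse of every round is therefore $O(r+L^2/\epsilon)$.

During stage $k$, the combination $\bar w=(1-k/K)w^{\rm old}+(k/K)w^{\rm new}$ is an $\epsilon$-coreset, and $|w-\bar w|\le\epsilon(w^{\rm old}+w^{\rm new})$ pointwise. So the relative error of $w$ is at most $\epsilon+2\epsilon(1+\epsilon)\le5\epsilon$. ∎

## Appendix C. Proof of Theorem 2

Again it suffices to obtain an $O(\epsilon)$-coreset for sufficiently small $\epsilon$, and we assume $\epsilon\le1/600$. Zero vectors have no loss and are ignored.

**The score.** We use the existence of Lewis weights (Lewis, 1978; Cohen and Peng, 2015). For $1\le p\le2$ and any finite multiset $S$ of nonzero vectors, there are unique positive numbers $\sigma(a)=\sigma_S(a)$ such that

$$\sigma(a)=\max\big\{|\langle a,\beta\rangle|^p:\beta^\top A\beta\le1\big\},\qquad A=\sum_{a'\in S}\sigma(a')^{1-2/p}\,a'a'^\top.\tag{12}$$

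Work in the span of $S$, where $A$ is invertible, and let $u_a=\sigma(a)^{-1/p}A^{-1/2}a$. By (12), these are unit vectors, and $\sum_a\sigma(a)u_au_a^\top$ is the identity. Taking traces gives $\sum_a\sigma(a)\le d$.

Lewis weights are known to be monotone (Cohen and Peng, 2015). We include a proof that allows the rank to change. Let $S\subseteq S'$ have weights $\sigma,\sigma'$ and matrices $A,A'$, and let $r=\max_{a\in S}\sigma'(a)/\sigma(a)$. Since $1-2/p\le0$, we have $A'\succeq r^{1-2/p}A$. Then (12) gives $r\le r^{1-p/2}$, so $r\le1$.

Thus Lewis weights form an importance score with total $d$. We run Algorithm 2 with

$$M=L^4/\epsilon^2,\qquad Q=L^3/\epsilon^2.$$

**Nets.** Fix a node whose dataset $S$ is nonempty. After the change of variables $\beta\mapsto A^{1/2}\beta$, the losses are $f(a)=\sigma(a)|\langle u_a,\beta\rangle|^p$. Define

$$\mathcal B=\Big\{\beta:\sum_a\sigma(a)|\langle u_a,\beta\rangle|^p\le1\Big\},\qquad\|\beta\|_*=\max_a|\langle u_a,\beta\rangle|.$$

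The set $\mathcal B$ is convex and symmetric. For $\beta\in\lambda\mathcal B$,

$$\|\beta\|_*^2\le\|\beta\|_2^2=\sum_a\sigma(a)\langle u_a,\beta\rangle^2\le\lambda^p\|\beta\|_*^{2-p}.\tag{13}$$

In particular, $\|\beta\|_*\le1$ on $\mathcal B$. Let $\delta_k=2^{-k}$. We claim that there are $\delta_k$-nets $\mathcal N_k\subseteq\mathcal B$ for $\|\cdot\|_*$ with $\mathcal N_0=\{0\}$ and $\ln|\mathcal N_k|=O(\delta_k^{-p}L)$.

Given $\mathcal N_{k-1}$, write $\beta\in\mathcal B$ as $\beta'+\gamma$ with $\beta'\in\mathcal N_{k-1}$ and $\|\gamma\|_*\le2\delta_k$. Since $\gamma\in2\mathcal B$, (13) gives $\|\gamma\|_2^2\le4\delta_k^{2-p}$. As in the perceptron argument, while $\|\gamma\|_*>\delta_k/2$, subtracting a suitable $\pm(\delta_k/2)u_a$ lowers $\|\gamma\|_2^2$ by at least $\delta_k^2/4$. This stops within $16\delta_k^{-p}$ steps. Hence $\mathcal B$ is covered by at most $|\mathcal N_{k-1}|(2n+1)^{16\delta_k^{-p}}$ balls of radius $\delta_k/2$. We form $\mathcal N_k$ by choosing a point of $\mathcal B$ from each ball that meets it. Summing a geometric series proves the claim.

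**Tests.** For $i=(a,\ell)\in I$, let $u_i=(M2^\ell\sigma(a))^{1/p}u_a$. By Lemma 4, the scalar factor is at most $1$. For $1\le k\le L$ and each pair $(\beta_{k-1},\beta_k)\in\mathcal N_{k-1}\times\mathcal N_k$, define

$$y_{j,i}=\big(|\langle u_i,\beta_j\rangle|-2\delta_j\big)_+\quad(j=k-1,k),\qquad\Delta_{k,i}=y_{k,i}^p-y_{k-1,i}^p.$$

Let $\tilde\Delta_k$ keep the entries with $|\Delta_{k,i}|\le\delta_k^p/\epsilon$, and be zero elsewhere, including outside $I$. We use the tests $\pm\epsilon\eta\,\delta_k^{-p}\tilde\Delta_k\in[-\eta,\eta]^m$, with length

$$\ln\big(4L|\mathcal N_{k-1}||\mathcal N_k|\big)=O(\delta_k^{-p}L).$$

These lengths satisfy the condition of Lemma 4.

**Accuracy.** By homogeneity, it suffices to consider $\beta$ with $f(S)=1$. Let $y_i=|\langle u_i,\beta\rangle|\le1$, and let all sums over $i$ range over $I$. By (3), the error $\mathcal E$ of the coreset satisfies

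$$M\mathcal E=\sum_iz_iy_i^p,\qquad\sum_ix_iy_i^p\le M.\tag{14}$$

Choose $\beta_k\in\mathcal N_k$ within distance $\delta_k$ of $\beta$. Then $y_{0,i}=0$ and $y_i-3\delta_k\le y_{k,i}\le(y_i-\delta_k)_+$. Consequently, $\Delta_{k,i}=0$ unless $y_i>\delta_k$, in which case $|\Delta_{k,i}|\le12\delta_ky_i^{p-1}$. We decompose

$$y_i^p=\sum_{k=1}^L\tilde\Delta_{k,i}+\sum_{k=1}^L\big(\Delta_{k,i}-\tilde\Delta_{k,i}\big)+\big(y_i^p-y_{L,i}^p\big),$$

and bound the contribution of each part to $M\mathcal E$.

For the first part, (14) and $p\le2$ give

$$x(\operatorname{supp}\tilde\Delta_k)\le M\delta_k^{-p},\qquad\langle\tilde\Delta_k^2,x\rangle\le144\,\delta_k^2\sum_{i:\,y_i>\delta_k}x_iy_i^{2p-2}\le144\,\delta_k^pM.$$

Applying (1) and dividing by $\epsilon\eta\delta_k^{-p}$, we obtain

$$|\langle\tilde\Delta_k,z\rangle|=O\!\left(\epsilon\eta M+\frac{L^2}{\epsilon\eta}+\frac{LM}{\epsilon\eta Q}\right)=O\!\left(\frac{\epsilon M}{L}\right).$$

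So the first part contributes $O(\epsilon M)$.

For the second part, an entry is discarded only if $y_i>\delta_k$ and $(y_i/\delta_k)^{p-1}>1/(12\epsilon)$. Since $p-1\le1$, this forces $\delta_k<12\epsilon y_i$. Summing over such $k$ gives

$$\sum_k|\Delta_{k,i}-\tilde\Delta_{k,i}|\le288\,\epsilon y_i^p.$$

Using $|z_i|\le z_i+2x_i$ and (14), the second part contributes at most $288\epsilon M(|\mathcal E|+2)$.

The third part is at most $6\delta_L$ per item, and so contributes at most $6m2^{-L}\le6$. Altogether,

$$|\mathcal E|\le O(\epsilon)+288\epsilon|\mathcal E|+6/M,$$

which gives $|\mathcal E|=O(\epsilon)$. Lemma 4 and Lemma 5 with $N=Md$ now give size $O(dL^4/\epsilon^2)$ and worst-case recourse $O(L^5/\epsilon^2)$. ∎
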